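# Always Beneficial Clustering: Which Costs Allow It in Data Pooling, and at What Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Peng and Rong (2023) show that, under mean squared error, running Shrunken-SAA within given clusters of problems is never worse than running it on all problems together. We ask which other costs have this property. Even with free cluster labels and infinitely many problems, almost none do. Among Lipschitz strongly convex costs and piecewise linear costs, with oracle-tuned shrinkage, there are exactly two families: squared error and Poisson deviance. With data-driven shrinkage only squared error remains, and no regularity assumption is needed. We then consider all data-driven pooling procedures that, like Shrunken-SAA, are optimal for Dirichlet populations. With $N$ observations per problem, one of them makes clustering always beneficial if and only if the optimal value is a polynomial of degree at most $N$ in the distribution. For the newsvendor, correct and arbitrarily well separated clusters can erase the whole benefit of pooling. The least price of preventing this is of order $N^{-3/2}$ at critical ratio $1/2$. At every other ratio it decays exponentially, and we determine the exponent.

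## 1. Introduction

A retailer with thousands of short sales histories can improve its stocking decisions by sharing data across products. The Shrunken-SAA method of Gupta and Kallus (2022) mixes each problem's empirical distribution with an anchor, usually the pooled empirical distribution, and optimizes against the mixture. With no weight on the anchor it reduces to sample average approximation (SAA).

Li, Peng and Rong (2023), hereafter LPR, run this method separately within clusters. Their Proposition 1 shows that under mean squared error (MSE) any given partition is at least as good as direct pooling. In their account, clustering can lose because the partition must be estimated or because clusters are small. For general costs they bound the gap to an oracle that knows the clusters, and they report gains on newsvendor data.

This leaves open whether that oracle should cluster at all. For which costs is correct cluster information always beneficial? When it is not, can another pooling procedure restore the guarantee?

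We first keep the method of LPR and let an oracle tune the shrinkage parameter. Clustering is then always beneficial exactly when the grand mean is an optimal anchor for every population. This happens for squared error and Poisson deviance, and for no other Lipschitz strongly convex or piecewise linear cost (Theorem 1).

We next allow arbitrary data-driven procedures. Samples of size $N$ reveal the population's moments up to order $N$, whereas the cost of a decision rule involves order $N+1$. We show that an always beneficial procedure must keep the unobservable part of its cost fixed. This gives a characterization for all costs (Theorem 2), and it singles out squared error for the method of LPR (Corollary 1).

Finally, we quantify these effects for the newsvendor. Clustering can multiply regret by a factor exponential in $N$ (Theorem 3). We construct procedures for which clustering never hurts, and we prove a matching lower bound on what they give up (Theorem 4).

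Section 2 discusses earlier work and Section 3 gives the model. Sections 4 and 5 treat general costs and the newsvendor, and Section 6 concludes. Proofs are in the Appendix.

## 2. Literature Review

Two lines of research bear on our questions.

**Data pooling with small samples.** Gupta and Kallus (2022) derive Shrunken-SAA from a Dirichlet prior and consider both grand-mean and optimized anchors. Their Example 2.2 shows that a fixed anchor on the wrong side of the critical ratio is useless. Theorem 3 shows that correct clustering can produce such an anchor. The closest result to ours is Proposition 1 of LPR, which is the squared-error case of sufficiency in Theorem 1. Srinath and Venkataramanan (2018) also study cluster-based shrinkage under squared error.

That the grand mean is the best target under squared error is classical in credibility theory (Bühlmann 1967). Promislow and Young (2000) study affine credibility rules under entropy losses. Our sufficiency argument for Poisson deviance is the familiar fact that a Poisson fit with a free scale preserves the total. Our contribution is the converse: there are no other cases.

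Holding out one observation per problem goes back to Johns (1957). Li and Yang (2026) bound the loss from unidentified moments in binomial empirical Bayes. We also use the description of a decision problem by its concave value function (Savage 1971), the link between polynomials and unbiased estimation (Halmos 1946), and the level-by-level analysis of order-statistic policies (Besbes and Mouchtaki 2023).

**The value of information.** Information never hurts a Bayesian (Blackwell 1953). Whitmeyer (2026) shows that, in a broad class of updating rules, only Bayes' rule is strictly monotone in information across all decision problems. We ask the complementary question of which decision problems make a given method monotone. Wang et al. (2021) show that splitting an optimal classifier by group cannot hurt when distributions are known, and they quantify the harm from small groups. The harm studied here persists when every group is infinite.

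## 3. Problem Setup

All problems share a compact feasible set $\mathcal X$ and a cost $c(x,\xi)$ that is continuous in $x$. The outcome $\xi$ takes $d\ge2$ values, and $c(x)\in\mathbb R^d$ is the vector of costs of decision $x$. A problem is a distribution $p$ in the simplex $\Delta$. It supplies a sample $\omega$ of $N\ge2$ independent outcomes, with probability $p^\omega=\prod_jp_{\omega_j}$ and empirical distribution $\hat p_\omega$.

We work in the large-scale limit. A set of problems is described by a *population* $G$, a probability measure on $\Delta$, with grand mean $m_G=\int p\,dG$.

The optimal value $H(q)=\min_x\langle c(x),q\rangle$ is concave. Let $S(q)$ be the cost vector of a fixed optimal decision, chosen so that no feasible cost vector dominates it coordinatewise. If $H$ is differentiable at an interior point $q$, the optimal cost vector is unique and

$$\langle S(q),p\rangle=H(q)+\nabla H(q)\cdot(p-q).\tag{1}$$

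If $H\in C^1(\Delta)$, then (1) also holds on the boundary, because the tangent is feasible by compactness and lies below every optimal cost vector.

A *rule* $\delta$ assigns to each sample the expected cost vector of a possibly randomized decision. Its expected out-of-sample costs are

$$r_\delta(p)=\sum_\omega p^\omega\langle\delta(\omega),p\rangle,\qquad R(\delta,G)=\int r_\delta\,dG.$$

Thus $r_\delta\in\mathcal P_{N+1}$, where $\mathcal P_j$ is the space of polynomials of degree at most $j$ on $\Delta$. Let $B(G)=\min_\delta R(\delta,G)$. Shrunken-SAA with anchor $h$ and shrinkage parameter $\alpha\in[0,\infty]$ is the rule

$$\delta_{\beta,h}(\omega)=S(q_\omega),\qquad q_\omega=(1-\beta)h+\beta\hat p_\omega,\qquad \beta=\frac N{N+\alpha}.$$

We abbreviate its cost polynomial to $r_{\beta,h}$.

A *pooling procedure* selects a rule $\delta_G$ from the moments of $G$ of order at most $N+1$, which determine the cost of every rule. Its cost is $Z(G)=R(\delta_G,G)$. It is *data-driven* if it uses only moments of order at most $N$, that is, only the distribution of the observed samples. It is a *grand-mean procedure* if $\delta_G=\delta_{\beta(G),m_G}$, as in LPR's Proposition 1 and experiments.

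**Definition 1.** Clustering is *always beneficial* for a procedure if, for all populations $G_1,G_2$ and all $\lambda\in[0,1]$,

$$\lambda Z(G_1)+(1-\lambda)Z(G_2)\le Z\big(\lambda G_1+(1-\lambda)G_2\big).$$

The left side is the cost of cluster-based pooling, and the right side is that of direct pooling. The condition says that $Z$ is concave, so it extends to any number of clusters.

For $0<\beta<1$ and interior $h$, let $D_{\beta,h}$ be the Dirichlet population with parameter vector $\alpha h$. Its posterior means are the $q_\omega$, so $\delta_{\beta,h}$ attains $B(D_{\beta,h})$. Call a procedure *Dirichlet-exact* if $Z=B$ at all these populations.

Oracle tuning of $\beta$ with the grand-mean anchor is Dirichlet-exact. So is the large-scale limit of the leave-one-out tuning in LPR's Algorithm 1, with that anchor and an unrestricted grid. Its criterion is the cost with $N-1$ observations, which the true $\alpha$ minimizes. Here we resolve ties in favor of the moment estimate of $\alpha$, defined by $\Pr(\omega_1=\omega_2)=(1+\alpha|m_G|^2)/(1+\alpha)$.

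## 4. Cluster-based Data Pooling for General Costs

Call $(\beta,h)$ *regular* if $0<\beta<1$, $h$ is interior, and $H$ is differentiable at every $q_\omega$. For each such $\beta$, almost every $h$ qualifies.

**Proposition 1.** *If clustering is always beneficial for a Dirichlet-exact procedure, then $Z(G)\le R(\delta_{\beta,h},G)$ for every $G$ and every regular $(\beta,h)$.*

The reason is that any $G$ can occur as a small cluster of a population with Dirichlet moments. Direct pooling then applies $\delta_{\beta,h}$ to that cluster, so the procedure must do at least as well on $G$ alone.

### 4.1. When Shrinkage Is Tuned by an Oracle

**Assumption 1.** The map $S$ either (i) is Lipschitz or (ii) takes finitely many values.

Case (i) covers the Lipschitz, $\gamma$-strongly convex costs of LPR's Theorem 4. Indeed, optimal decisions $x,x'$ at $q,q'$ satisfy $\gamma|x-x'|^2\le\langle c(x')-c(x),q-q'\rangle$. Case (ii) covers the newsvendor and linear or integer programs with uncertain objectives.

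**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(i) Clustering is always beneficial for the grand-mean procedure with $Z(G)=\min_\beta R(\delta_{\beta,m_G},G)$.*

*(ii) For every $G$, the minimum of $R(\delta_{\beta,h},G)$ over $(\beta,h)$ is attained with $h=m_G$.*

*(iii) Either $H$ is a polynomial of degree at most two, or $H(q)+\langle T,q\rangle\log\langle T,q\rangle$ is affine for some $T\in(0,\infty)^d$.*

By (1), condition (iii) describes the costs of all decisions that the method uses. After relabeling decisions and dropping a term that depends only on $\xi$, they are

$$|x-T(\xi)|^2\quad\text{with $T$ vector valued},\qquad\text{or}\qquad x-T(\xi)\log x\quad\text{with $T$ scalar},$$

and the optimal decision is $x=\mathbb E_qT$. We call these *squared error* and *Poisson deviance*. Even MSE loses the property once a capacity constraint is imposed strictly inside the range of demand.

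### 4.2. When the Procedure Is Data-Driven

One might blame the anchor and look for a better procedure. The next result constrains all of them. Call two rules *comparable* if $r_\delta-r_{\delta'}\in\mathcal P_N$. Equivalently, their cost difference has an unbiased estimator from $N$ observations.

**Proposition 2.** *(i) If clustering is always beneficial for a data-driven procedure, then the rules it selects at populations of full support are mutually comparable.*

*(ii) Conversely, minimizing $R(\cdot,G)$ over a fixed compact set of mutually comparable rules gives a data-driven procedure for which clustering is always beneficial.*

**Theorem 2.** *For any cost, there is a data-driven, Dirichlet-exact procedure for which clustering is always beneficial if and only if $H\in\mathcal P_N$.*

The guarantee is therefore available exactly when the optimal value of a problem has an unbiased estimator. Otherwise, correct cluster labels can hurt every data-driven method that is optimal for Dirichlet populations, however it estimates its anchor or its prior.

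**Corollary 1.** *For any cost, there is a data-driven, Dirichlet-exact grand-mean procedure for which clustering is always beneficial if and only if the cost is a squared error.*

Neither Theorem 2 nor Corollary 1 uses Assumption 1.

## 5. Cluster-based Data Pooling for Newsvendor Systems

Let $c(x,\xi)=(1-s)(x-\xi)^++s(\xi-x)^+$, with critical ratio $s\in(0,1)$. Ties go to the smaller order. *Regret* is cost in excess of $\int H\,dG$.

### 5.1. The Loss from Correct Clusters

Consider three types of product, with positive shares $w_1,w_2,w_3$. Type 1 always has demand $0$. Type 2 has demand $0$ with probability $\theta\in(0,s)$ and demand $1$ otherwise. Type 3 always has demand $M\ge1$. The slow movers, types 1 and 2, form one cluster, and type 3 forms the other.

**Theorem 3.** *Suppose $N(1-s)\ge1$ and $w_1+w_2<s\le(w_1+\theta w_2)/(w_1+w_2)$. For every $M$ and every choice of shrinkage parameters, cluster-based pooling with grand-mean anchors has regret at least*

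$$w_2(s-\theta)\Pr\{\mathrm{Bin}(N,\theta)\ge sN\},$$

*which is the regret of SAA. Direct pooling with the grand-mean anchor and oracle shrinkage has regret at most $w_2(s-\theta)\theta^N$.*

For example, take $N=10$, $s=0.75$, $\theta=0.65$ and equal shares. The two probabilities are $0.262$ and $0.0135$. Direct pooling removes more than 94% of SAA's regret, and cluster-based pooling removes none, however far apart the clusters are.

With $M=1$, fixed shares and $\theta=s-N^{-1/2}$, the loss from clustering has order $N^{-1/2}$. For demand in $[0,1]$ no larger order is possible, since the oracle can always use SAA.

### 5.2. The Price of the Guarantee

Let $\mathcal X=[0,1]$, and let demand take values in a finite subset of $[0,1]$ that contains both endpoints. The benchmark $Z^*(G)=\min_{\beta,h}R(\delta_{\beta,h},G)$ lets an oracle choose both shrinkage and anchor. Define

$$\Pi_N(s)=\inf\ \sup_G\ \{Z(G)-Z^*(G)\},$$

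where the infimum is over all data-driven procedures for which clustering is always beneficial.

Let $\kappa$ be the point between $1/2$ and $s$ at which the binary relative entropies $\mathrm{KL}(\kappa\|1/2)$ and $\mathrm{KL}(\kappa\|s)$ agree. Their common value $I(s)$ is the Chernoff information between a fair coin and a coin of bias $s$.

**Theorem 4.** *There are constants $c_s,C_s>0$, depending only on $s$, such that*

$$c_sN^{-3/2}e^{-NI(s)}\le\Pi_N(s)\le\min\big\{C_sN^{-3/2},\ (4N+5)e^{-NI(s)}\big\}.$$

*Hence $\Pi_N(1/2)\asymp N^{-3/2}$, and $-N^{-1}\log\Pi_N(s)\to I(s)>0$ for $s\ne1/2$.*

The first upper bound comes from using one observation per problem only for validation. The second uses all observations and, with exponentially small probability, orders near the sample median. This randomization cancels the unobservable part of every cost comparison. The second bound is informative only for large $N$.

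**Remark 1.** The lower bound is caused by the clustering requirement. It is proved for two-point demand, where dropping the requirement reduces the gap to at most $2^{-N}$. To see this, let $F$ be the probability of zero demand. The coefficient of $F^{N+1}$ in any $r_\delta$ is at most $2^N$ in size. By Chebyshev's theorem, $F^{N+1}$ is within $2^{-2N-1}$ of a polynomial of degree $N$ on $[0,1]$. The data therefore determine every cost to within $2^{-N-1}$, whereas $I(s)<\log2$.

## 6. Conclusion

For data-driven Shrunken-SAA with grand-mean anchors, the guarantee that given clusters never hurt characterizes squared error. For other costs, accurate labels and large clusters are not enough. The guarantee can be restored by choosing among rules whose costs can be compared without bias, and for the newsvendor this is much cheaper than the worst harm it prevents.

Our results concern finite outcome sets, the large-scale limit, and a single procedure applied separately to each cluster. We have not proved Theorem 1 without Assumption 1. We also fix $N$, as LPR do for MSE. Under the Poisson sample sizes of their Theorem 4, all moments are observable and the obstruction in Proposition 2 disappears.

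## Appendix. Proofs of Formal Results

Identify $G$ with the functional $f\mapsto\int f\,dG$ on $\mathcal P_{N+1}$. These functionals form a compact convex set $\mathcal M$ in the hyperplane $\{y:y(1)=1\}$. A population of full support is interior to $\mathcal M$, since a supporting hyperplane there would give a nonconstant polynomial $f\ge\int f\,dG$. We write $e_i$ for the vertices of $\Delta$.

**Proof of Proposition 1.** Put $D=D_{\beta,h}$ and $\delta=\delta_{\beta,h}$. For small $t>0$, the point $y_t=(1+t)D-tG$ lies in $\mathcal M$. We have

$$B(y)=\sum_\omega\min_x\langle c(x),y(p^\omega p)\rangle.$$

At $y=D$, the vector $y(p^\omega p)$ is a positive multiple of $q_\omega$. By regularity, $B$ is differentiable at $D$, and $B(y_t)=R(\delta,y_t)+o(t)$. Exactness, concavity and $Z\ge B$ give

$$(1+t)R(\delta,D)\ge Z(y_t)+tZ(G)\ge(1+t)R(\delta,D)-tR(\delta,G)+tZ(G)+o(t).$$

Cancel, divide by $t$, and let $t\to0$. ∎

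Theorem 1 rests on four lemmas about the condition

$$\min_{\beta'}R(\delta_{\beta',m_G},G)\le R(\delta_{\beta,h},G)\quad\text{for all $G$ and all regular }(\beta,h).\tag{A}$$

If $S$ is Lipschitz, (A) extends by continuity to all $(\beta,h)\in[0,1]\times\Delta$.

Give the quotient $\mathcal P_{N+1}/\mathcal P_1$ a Euclidean norm, and let $b(\beta,m)$ be the class of $r_{\beta,m}$. Then $b(0,m)=0$, and $b(1,m)$ does not depend on $m$.

**Lemma 1.** *If $S$ is Lipschitz and (A) holds, the curve $\Gamma_m=\{b(\beta,m):0\le\beta\le1\}$ is the same for all interior $m$.*

*Proof.* Let $\Lambda$ be the Lipschitz constant and $L(q,q')=\langle S(q')-S(q),q\rangle\ge0$. Then

$$L(q,q')\le L(q,q')+L(q',q)\le\Lambda|q-q'|^2.\tag{2}$$

For $q$ in a compact subset of the interior, and any $q'$, we also have

$$|S(q')-S(q)|^2\le C\,L(q,q').\tag{3}$$

To prove (3), put $v=S(q')-S(q)$ and $L=\langle v,q\rangle$. For every $p\in\Delta$,

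$$\langle v,p\rangle\ge-L(p,q)\ge-\Lambda|p-q|^2.$$

Taking $p=q+t(e_i-q)$ gives $v_i\ge-L/t-2\Lambda t$ for $0<t\le1$. Since $L$ is bounded, $v_i\ge-C\sqrt L$. The identity $\sum_iq_iv_i=L$ gives the matching upper bound.

Now fix $\beta\in(0,1)$ and an interior $h$, and let $m\to h$. Constants below may depend on $(\beta,h)$. Apply the bilinear minimax theorem to (A), over populations with mean $m$. It gives a probability measure $\nu$ on $[0,1]$ such that

$$f=r_{\beta,h}-\int r_{\beta',m}\,d\nu(\beta')$$

has nonnegative integral under every such population. The convex envelope of $f$ is therefore nonnegative at $m$. A subgradient $u$ of the envelope at $m$ gives $g(p)=f(p)-\langle u,p-m\rangle\ge0$ on $\Delta$.

Integrating against $D=D_{\beta,m}$ and using (2),

$$\int g\,dD+\int\big[R(\delta_{\beta',m},D)-B(D)\big]d\nu=R(\delta_{\beta,h},D)-B(D)=O(|m-h|^2).$$

Both terms on the left are nonnegative. The first controls any norm of the polynomial $g$, because the density of $D$ is bounded below on a fixed open set. Apply (3) to the second, and recall that $b$ is Lipschitz. We obtain

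$$\Big|\int b(\beta',m)\,d\nu-b(\beta,h)\Big|+\int|b(\beta',m)-b(\beta,h)|^2d\nu=O(|m-h|^2).\tag{4}$$

For a fixed $b_0$, consider the Lipschitz function $\psi(m)=\min_\beta|b(\beta,m)-b_0|^2$. If the minimum at $h$ is attained with $0<\beta<1$, expanding the square and using (4) gives

$$\psi(m)\le\int|b(\beta',m)-b_0|^2d\nu\le\psi(h)+O(|m-h|^2).$$

If it is attained at $\beta=0$ or $\beta=1$, then $\psi(m)\le\psi(h)$. So $\nabla\psi=0$ wherever it exists, and $\psi$ is constant on the interior. As $b_0$ is arbitrary, the compact sets $\Gamma_m$ coincide. ∎

**Lemma 2.** *Under the same hypotheses, either $H\in\mathcal P_2$, or $H(q)+\phi(\langle T,q\rangle)$ is affine for some $T$ with $\min_iT_i=0$ and $\max_iT_i=1$ and some nonaffine convex $\phi$ on $[0,1]$ with Lipschitz derivative.*

*Proof.* The gradient of $H$ is Lipschitz, so $W(m)=-\nabla^2H(m)$ exists almost everywhere. Where it exists, (1) and (2) give, as $\beta\to0$,

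$$r_{\beta,m}(p)=\langle S(m),p\rangle-\beta\,W(m)[p-m,p-m]+o(\beta).\tag{5}$$

We claim that if $W(m)\ne0$, then $b(\beta,m)\ne0$ for $0<\beta\le1$. Suppose instead that $r=r_{\beta,m}$ is affine, and put $q^i=(1-\beta)m+\beta e_i$. Since $r(e_i)=\langle S(q^i),e_i\rangle$, we have $H(q^i)\ge(1-\beta)H(m)+\beta r(e_i)$. Also $\sum_im_ir(e_i)=r(m)\ge H(m)$. Hence $\sum_im_iH(q^i)\ge H(m)$. Since $\sum_im_iq^i=m$, concavity makes $H$ affine on the simplex spanned by the $q^i$. This forces $W(m)=0$ and proves the claim.

Suppose $W(m)$ and $W(m')$ are nonzero, and let $\beta'_j\downarrow0$. By Lemma 1, $b(\beta'_j,m')=b(\beta_j,m)$ for some $\beta_j$. The claim implies that $\beta_j>0$ and $\beta_j\to0$. Normalizing both sides and using (5) shows that $W(m')$ is a positive multiple of $W(m)$.

Thus, in suitable affine coordinates, $W=w\cdot\mathrm{diag}(1,\dots,1,0,\dots,0)$ almost everywhere, for a bounded function $w\ge0$. If the rank is at least two, then for each $j$ choose $i\in\{1,2\}\setminus\{j\}$. In the sense of distributions,

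$$\partial_jw=-\partial_i(\partial_i\partial_jH)=0,$$

so $H\in\mathcal P_2$. If the rank is at most one, $H$ is an affine function plus a function of the first coordinate. Rescaling that coordinate completes the proof. ∎

**Lemma 3.** *In the second case of Lemma 2, $1/\phi''$ agrees almost everywhere with an affine function that is positive on $[0,1]$.*

*Proof.* Restrict to two outcomes with $T=0$ and $T=1$, and let $p$ be the probability of the latter. Condition (A) holds for this restriction, so Lemma 1 applies. The Lipschitz map $b$ sends $(0,1)^2$ into a Lipschitz curve. By the area formula, its derivative has rank at most one almost everywhere.

Use the coordinates $a=(1-\beta)m$ and $t=\beta/N$, and put $q_n=a+nt$. For $n\sim\mathrm{Bin}(N,p)$, the cost modulo affine functions is

$$-\mathbb E\big[\phi(q_n)+\phi'(q_n)(p-q_n)\big].$$

So for almost every $(a,t)$ there is $(\lambda_0,\lambda_1)\ne0$ such that

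$$\mathbb E\big[g(n)(q_n-p)\big]\text{ is affine in }p,\qquad g(n)=\phi''(q_n)(\lambda_0+\lambda_1n).$$

Write $g$ on $\{0,\dots,N\}$ as a polynomial of degree $j\le N$ with leading coefficient $g_*$. The coefficient of $p^{j+1}$ in this expectation is

$$g_*\,N(N-1)\cdots(N-j+1)\,\big(t(N-j)-1\big).$$

It is nonzero when $g\not\equiv0$, because $Nt<1$. Hence $g$ is constant. If $\phi''$ is positive at two of the $q_n$, that constant is nonzero, and $1/\phi''(q_n)$ is finite and affine in $n$.

Put $v=1/\phi''\in(0,\infty]$. A three-term progression in $(0,1)$ with step below $1/(N+2)$ extends to one with $N+1$ terms. Therefore, for almost all such progressions $(2y-z,y,z)$,

$$v(y)<\infty\ \text{ and }\ v(2y-z)<\infty\quad\Longrightarrow\quad v(z)=2v(y)-v(2y-z).\tag{6}$$

Choose a finite $V$ for which $E=\{v\le V\}$ has positive measure, and a density point $y_0$ of $E$. For each $z$ near $y_0$, a set of nearby $y$ of positive measure has $y,2y-z\in E$. By Fubini's theorem and (6), $v\le2V$ almost everywhere near $y_0$. Mollifying (6) then shows that $v$ is affine almost everywhere on an interval around $y_0$.

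Applying (6) with $y$ and $2y-z$ in this interval extends the affine formula past any endpoint inside $(0,1)$. So the formula holds on all of $(0,1)$. It is bounded away from zero because $\phi''$ is bounded. ∎

**Lemma 4.** *If $S$ takes finitely many values and (A) holds, then $H$ is affine.*

*Proof.* Otherwise there are distinct values $S_0,S_1$ of $S$ and an interior point $m$ at which they tie, such that $H=\min(\langle S_0,\cdot\rangle,\langle S_1,\cdot\rangle)$ near $m$. Every cost vector optimal at $m$ lies in the segment $[S_0,S_1]$.

The vector $\ell=S_1-S_0$ has a largest entry $\ell_i>0$ and a smallest entry $\ell_j<0$. Exchanging labels if necessary, assume $\ell_i\ge|\ell_j|$. Let $\omega^\circ$ consist of $N-1$ copies of $i$ and one of $j$. Then $\langle\ell,\hat p_{\omega^\circ}\rangle\ge0$. Equality requires $N=2$ and $\ell_i=-\ell_j$, and in that case we choose the labels so that $S(\hat p_{\omega^\circ})\ne S_1$.

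Take an interior $p$ with $\langle\ell,p\rangle<0$. Let $G$ put mass $1-t$ on $m$ and split mass $t$ between $e_i$ and $p$, in fixed positive proportions with $\langle\ell,m_G\rangle>0$. Let $\delta^*$ use $S_0$ when $\langle\ell,\hat p_\omega\rangle=\ell_i$, and $S_1$ otherwise. It equals $\delta_{\beta,h}$ for a regular pair with $\beta$ small and $h$ near $m$.

Consider any rule $\delta_{\beta',m_G}$. If it uses a value outside $[S_0,S_1]$, its cost at $m$ exceeds $H(m)$ by at least a fixed positive constant. It is then worse than $\delta^*$ for small $t$.

Otherwise, it uses $S_0$ whenever $\delta^*$ does, and it does not use $S_1$ at $\omega^\circ$. So it ties with $\delta^*$ at $m$ and $e_i$ and is strictly worse at $p$. In both cases (A) fails. ∎

**Proof of Theorem 1.** If (i) holds, Proposition 1 gives (A). Lemmas 2–4 then give (iii). Indeed, if $1/\phi''(t)=a_0+a_1t$, then $\phi$ is quadratic when $a_1=0$. Otherwise $\phi$ equals $u\log u$ plus an affine function, where $u=(a_0+a_1t)/a_1^2$.

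Assume (iii), and take expectations over $p\sim G$ and $\omega$. If $H\in\mathcal P_2$, then $\langle S(q),p\rangle=H(p)+Q(q-p)$ for a nonnegative quadratic form $Q$. With anchor $m_G$, the error $q_\omega-p$ has mean zero. Changing the anchor to $h$ therefore adds $(1-\beta)^2Q(h-m_G)\ge0$.

In the other case, put $U=\langle T,q_\omega\rangle$ and $\mu=\langle T,p\rangle$. The cost is a constant plus $\mathbb E[U-\mu\log U]$. It does not increase when $U$ is multiplied by $\mathbb E\mu/\mathbb EU$. The rescaled decision has the form $a+\beta'\langle T,\hat p_\omega\rangle$ with $a,\beta'\ge0$, and its mean is $\langle T,m_G\rangle$. Hence $a=(1-\beta')\langle T,m_G\rangle$ and $\beta'\le1$, so it is the rule $\delta_{\beta',m_G}$. This proves (ii).

Under (ii), $Z$ is a minimum of linear functions of $G$, which gives (i). ∎

**Proof of Proposition 2.** (i) Let $G_0,G_1$ have full support. Then $y_u=(1-u)G_0+uG_1$ is interior to $\mathcal M$ for $u$ in a neighborhood of $[0,1]$. Let $\eta$ be a functional on $\mathcal P_{N+1}$ that vanishes on $\mathcal P_N$. For uniformly small $|t|$, the point $y_u+t\eta$ lies in $\mathcal M$ and receives the same rule $\delta_u$ as $y_u$. Hence

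$$Z(y_u+t\eta)=Z(y_u)+t\,k(u),\qquad k(u)=\eta(r_{\delta_u}).$$

This function of $(u,t)$ is concave, and so continuous. After mollifying in $u$, its Hessian is negative semidefinite with zero $(t,t)$ entry, so the mixed entry vanishes. Thus $k$ is constant. Since $\eta$ is arbitrary, $r_{\delta_0}-r_{\delta_1}\in\mathcal P_N$.

(ii) Cost differences within the set, and hence the set of minimizers, depend only on moments of order at most $N$. A minimum of linear functions is concave. ∎

**Proof of Theorem 2.** Suppose $H\in\mathcal P_N$. By (1),

$$r_{\beta,h}(p)=\mathbb E_p\big[H(q_\omega)-\nabla H(q_\omega)\cdot q_\omega\big]+p\cdot\mathbb E_p\nabla H(q_\omega).$$

The first term lies in $\mathcal P_N$. So does the second, because $\nabla H(q_\omega)$ has degree at most $N-1$ in $\hat p_\omega$ and multinomial expectation does not raise degree. By Proposition 2(ii), minimizing over $(\beta,h)$ gives the required procedure.

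Conversely, at a regular pair a Dirichlet-exact procedure must select $\delta_{\beta,h}$, because the optimal cost vectors are unique. By Proposition 2(i), these rules are comparable. Fix $z$ with $\sum_iz_i=0$. The coefficient of $t^{N+1}$ in $r_{\beta,h}(p+tz)$ is

$$\tau(z)=\sum_\omega z^\omega\,\partial_zH(q_\omega),\tag{7}$$

and it is the same for all regular pairs.

Fix $p^\circ\in\Delta$ and substitute $q=(1-\beta)h+\beta p^\circ$. Then (7) says that $A_\beta^N\partial_zH(q)=\tau(z)$ for almost every admissible $q$, where

$$A_\beta f(q)=\sum_iz_i\,f\big(q+\tfrac\beta N(e_i-p^\circ)\big).$$

On any compact interior set, the identity holds for all small $\beta$ and passes to mollifications $H_\varepsilon$. On smooth functions $A_\beta=(\beta/N)\partial_z+O(\beta^2)$, so

$$\tau(z)=(\beta/N)^N\,\partial_z^{N+1}H_\varepsilon(q)+O(\beta^{N+1}).$$

Letting $\beta\to0$ gives first $\tau(z)=0$ and then $\partial_z^{N+1}H_\varepsilon=0$, for every $z$. Thus $H_\varepsilon$ is a polynomial of degree at most $N$ on each convex compact interior set. Letting $\varepsilon\to0$ and using continuity gives $H\in\mathcal P_N$. ∎

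**Proof of Corollary 1.** Given such a procedure, Theorem 2 shows that $H$ is a polynomial, so $S$ is Lipschitz by (1). Proposition 1 gives (A). By Lemmas 2 and 3, $H$ has one of the two forms in Theorem 1(iii). The second form is a polynomial only when $T$ is constant, so $H\in\mathcal P_2$.

Conversely, if $H\in\mathcal P_2\subseteq\mathcal P_N$, all Shrunken-SAA rules are comparable. The oracle procedure of Theorem 1 is then data-driven. ∎

**Proof of Theorem 3.** Let $n$ count the zeros in a sample, and let $h_0$ be the anchor's mass at zero. Shrunken-SAA orders $0$ exactly when

$$n\ge sN+\alpha(s-h_0).$$

For type 2 the optimal order is $1$, and ordering $0$ has regret $s-\theta$. SAA makes no error on the other types, which gives its regret. In the first cluster $h_0\ge s$. So every $\alpha$, including $\infty$, orders $0$ whenever SAA does.

Under direct pooling $h_0<s$. Choose $\alpha$ with $\alpha(s-h_0)=N(1-s)-1/2$. The order is then $0$ exactly when $n=N$. For any sample of type 2, the shrunken distribution has mass at least $(N+\alpha h_0)/(N+\alpha)>s$ on $[0,1]$, so the order is at most $1$. For type 3, the mass below $M$ is less than $s$, so the order is $M$. The only error occurs on type 2, with probability $\theta^N$. ∎

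**Proof of Theorem 4.** Let $F(y)=\Pr(\xi\le y)$. The expected cost of an order $x$ is a linear function of $p$, independent of $x$, plus

$$\int_0^1(s-F(y))\,\mathbf 1\{x\le y\}\,dy.\tag{8}$$

At each level $y$, SAA loses at most $\mathbb E|\hat F(y)-F(y)|\le1/(2\sqrt N)$, where $\hat F$ is the empirical distribution function. This is the bound used in Section 5.1.

Let $n_y$ count the observations that are at most $y$. A *threshold rule* has $x\le y$ exactly when $n_y\ge k(y)$, for $y\in[0,1)$. Here $k(y)\in\{0,\dots,N+1\}$ is nonincreasing and constant between support points. Every Shrunken-SAA rule is a threshold rule. Its cost at level $y$ is $f_{k(y)}(F(y))$, where

$$f_k(F)=(s-F)\Pr\{\mathrm{Bin}(N,F)\ge k\}.$$

The argument below does not depend on the direction of tie-breaking. Reflecting demand if necessary, we may assume $s\ge1/2$.

*First upper bound.* Rules that ignore the last observation have costs in $\mathcal P_N$, so Proposition 2(ii) applies to them. It suffices to approximate each threshold rule by such a rule.

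Replace threshold $k$ by $k-\mathbf 1\{U\le t_k\}$, applied to the first $N-1$ observations. Here $U$ is a single uniform variable, $t_0=0$ and $t_{N+1}=1$. The new thresholds are still nonincreasing in $y$. The cost is unchanged for $k\in\{0,N+1\}$, and for $1\le k\le N$ it increases by

$$(s-F)(t_k-F)\Pr\{\mathrm{Bin}(N-1,F)=k-1\}.\tag{9}$$

Put $u=(k-1)/(N-1)$, and let $t_k$ be the point of $[0,1]$ nearest to $2u-s$.

If $s/2\le u\le(1+s)/2$, then $(s-F)(t_k-F)\le(F-u)^2$. By Stirling's formula and Pinsker's inequality, the probability in (9) is at most $C_sN^{-1/2}e^{-2(N-1)(F-u)^2}$. So (9) is at most a constant times $N^{-3/2}$.

For other $u$, (9) is positive only when $s$ lies between $F$ and $u$. Then $|F-u|\ge(1-s)/2$, and (9) is exponentially small. Integrating over $y$ proves the bound.

*Second upper bound.* Put $I=I(s)$ and $\varepsilon=(4N+4)e^{-NI}$. If $\varepsilon\ge1$, any fixed rule suffices, so assume $\varepsilon<1$. Let $k_1=\lceil\kappa N\rceil$. Raising every threshold below $k_1$ to $k_1$ increases cost only when $F>s$. By Chernoff's bound, the increase is at most

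$$\Pr\{\mathrm{Bin}(N,s)\le\kappa N\}\le e^{-NI}.$$

The coefficient of $F^{N+1}$ in $f_k$ is $(-1)^{N+1}a(k)$, where $a(k)=\sum_{n\ge k}(-1)^n\binom Nn$. Let $j=\lfloor(N-1)/2\rfloor$. Both $\binom Nj$ and $\binom N{j+1}$ are at least $2^N/(2N+2)$.

Define distributions $\mu_{k_1},\dots,\mu_{N+1}$ on thresholds as follows. Let $\mu_{k_1}$ place a main mass $1-\varepsilon$ at $k_1$, and auxiliary masses $\varepsilon/2$ at $j$ and at $j+1$. To pass from $\mu_k$ to $\mu_{k+1}$, move the main mass up by one. Also move auxiliary mass $(1-\varepsilon)\binom Nk/\binom Ni$ from $i$ to $i+1$, where $i\in\{j,j+1\}$ has parity opposite to $k$.

These moves are feasible, because the total auxiliary mass moved is at most

$$(2N+2)\,2^{-N}\sum_{k\ge k_1}\binom Nk\le(2N+2)e^{-NI}=\varepsilon/2.$$

The two moves change $\int a\,d\mu_k$ by opposite amounts, so this integral does not depend on $k$. Moreover, $\mu_k$ is stochastically increasing in $k$.

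Replace each threshold $k(y)$ by the $U$-quantile of $\mu_{k(y)}$. This gives a valid randomized threshold rule and adds at most $\varepsilon$ to the cost. All rules obtained in this way have the same coefficient of $F(y)^{N+1}$ at every level, so they are comparable. Proposition 2(ii) gives $\Pi_N(s)\le\varepsilon+e^{-NI}$.

*Lower bound.* Restrict to demand in $\{0,1\}$, and let $F=\Pr(\xi=0)$. Let $u_n$ be one minus the expected order, averaged over samples with $n$ zeros. By (8), the cost is a term independent of the rule plus

$$\sum_n\binom Nnu_n\gamma_n,\qquad\gamma_n=\int(s-F)F^n(1-F)^{N-n}\,dG.$$

By Proposition 2(i), an always beneficial data-driven procedure has the same value of $\sum_n(-1)^n\binom Nnu_n$ at all populations with full support on $[0,1]$.

Let $k=\lfloor\kappa N\rfloor$ and choose $F_1<s<F_2$ in $(0,1)$. Put

$$\rho_i=\frac{F_i}{1-F_i},\qquad a_i(x)=|s-F_i|\,F_i^x(1-F_i)^{N-x}.$$

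For each $x\in\{k-\frac12,k+\frac12\}$, let $G_x$ give $F_i$ a weight proportional to $1/a_i(x)$. Then

$$\gamma_n=\frac{\rho_1^{\,n-x}-\rho_2^{\,n-x}}{1/a_1(x)+1/a_2(x)}.$$

This is positive for $n<x$ and negative for $n>x$. The optimal rule is therefore $u_n^*=\mathbf 1\{n>x\}$. It is the Shrunken-SAA rule with small $\beta$ and $h_0=(s-\beta x/N)/(1-\beta)$. Any rule exceeds its cost by $\sum_n\binom Nn|\gamma_n|\,|u_n-u_n^*|$.

Mixing in a vanishing amount of the uniform population gives full support and preserves these signs. The alternating sums of the two optimal rules differ by $\binom Nk$, whereas those of the procedure agree. So for one of the two populations, $\sum_n\binom Nn|u_n-u_n^*|\ge\frac12\binom Nk$. It follows that

$$\Pi_N(s)\ge\frac14\binom Nk\,\min_{i,x}a_i(x)\ \min_{n,x}\big|\rho_1^{\,n-x}-\rho_2^{\,n-x}\big|.$$

If $s>1/2$, take $F_1=1/2$ and $F_2=s+(1-s)/N$. The last minimum is at least $1-\sqrt{(1-s)/s}$. By Stirling's formula and the definition of $\kappa$, we have $\binom Nka_i(x)\ge c_sN^{-3/2}e^{-NI}$ for both $i$.

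If $s=1/2$, take $F_1,F_2=\frac12\mp\frac1{4\sqrt N}$. Then $\rho_1=1/\rho_2$, so the last minimum is at least $\log\rho_2\ge N^{-1/2}$. Stirling's formula gives $\binom Nka_i(x)\ge c/N$.

In both cases the stated lower bound follows. ∎
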